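# How Small Can a Distilled Thompson Sampler Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distilled Thompson sampling deploys a softmax policy fitted by maximum likelihood to the actions of Thompson sampling. Its known guarantees are useful only when this student can nearly reproduce its teacher, although the purpose of distillation is to obtain a smaller policy. We determine how many fixed continuous features the student needs when rewards are affine in $d\ge2$ variables. The answer is exactly $d(d+3)/2$. With that many features, a student attains Bayes regret $\tilde O(\sqrt T)$ however large its approximation error is. With one feature fewer, every student has worst-case regret $\Omega(T/\log T)$, even with two actions, an exact posterior and exact training. This rate is sharp, and $d$ features attain it. The failure occurs even for students that earn exactly their teacher's expected reward in every period. The lower bound follows from invariance of domain on a space of weighted flags.

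## 1 Introduction

Namkoong, Daulton and Bakshy [11] proposed running Thompson sampling offline and deploying a fast imitation of it. The imitation policy, or *student*, collects a batch of data. The Thompson sampler, or *teacher*, updates its posterior, and the student is refitted by maximum likelihood. They bound the student's Bayes regret by a Thompson sampling bound plus a multiple of $\sum_t\sqrt{\mathbb E\,\mathrm{KL}_t}$, where $\mathrm{KL}_t$ is the imitation error in period $t$. To control this sum, they assume that the student class contains the teacher.

This leaves open how small the student may be. With $d$ reward features, exploitation takes $d$ weights, whereas a Gaussian Thompson sampler also carries a covariance matrix with about $d^2/2$ entries. Can distillation remove that quadratic cost?

At first sight it can. Maximum likelihood matches feature means, so a softmax over the $d$ reward features earns exactly the teacher's expected reward. However, equal reward does not imply equal information.

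**Example 1 (Paying for exploration without exploring).** An action $x\in\mathbb R^2$ has mean reward $x^{(1)}+2\xi x^{(2)}$, where $\xi$ is an unknown fair sign. Most users are offered the origin and the slightly worse action $(-1/n,0)$. A fraction $\omega$ are offered the origin and a risky action, equally likely to be $(-1,1)$ or $(-1,-1)$.

Under the prior, the teacher takes the risky action half the time and never takes the slightly worse one. The student with weights $(n,0)$ takes the risky action with probability below $e^{-n}$ and the slightly worse one with probability $1/(1+e)$. For a suitable $\omega\asymp1/n$, the two policies have equal feature means, so this student is the maximum likelihood fit. With $n\approx\log T$, it is likely to learn nothing about $\xi$ for order $T$ periods, and its regret is of order $T/\log T$. ⋄

**Methodology.** We study a student through the moments that training forces it to match. First moments determine reward, and second moments determine the design matrix. For the converse, we look for two distributions that the student's features cannot distinguish: one on a hyperplane and one off it. We then construct a bandit in which all the information lies off that hyperplane.

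**Theoretical contributions.** Let $D^\star=d(d+3)/2$. The best worst-case Bayes regret available from $D$ fixed continuous features has three regimes (Theorem 1).

| Number of features | Best regret as $T\to\infty$ |
|---|---|
| $D<d$ | $\Theta(T)$ |
| $d\le D<D^\star$ | $\Theta(T/\log T)$ |
| $D\ge D^\star$ | $\tilde O(\sqrt T)$ |

Thus extra features do not improve the worst-case rate until the student is as large as the teacher's covariance matrix. The upper bounds contain no approximation error term and allow any fixed batch schedule (Section 4). The same threshold holds for analytic features of the whole context that include its coordinates, with one output head per action. When there are many actions, it also holds for every strictly convex imitation loss (Section 5).

## 2 Related work

The closest work is [11]. Qin et al. [14] prove a bound of the same form for linear bandits, with Hellinger distance in place of the square root of KL divergence. Both bounds are linear in $T$ when approximation error persists. Phan et al. [13] obtain linear regret from small, adversarially chosen posterior errors. Our lower bounds concern the *best* fit in a class, and they cover every continuous feature map below the threshold.

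Janz et al. [6] show that ensemble sampling with at most $d/2$ members can have linear frequentist regret, because its actions remain in the span of the initial ensemble. That is also a lower bound on policy size. Its mechanism does not apply to a softmax student, which is refitted to the exact posterior and gives every action positive probability.

That feature matching preserves linear rewards goes back to Abbeel and Ng [2], and its connection with maximum likelihood is used by Ziebart et al. [18]. Nachum and Yang [10] and Moulin et al. [9] show that log-linear policies can match an expert's value without representing the expert. We show that this is insufficient when the expert learns from the student's data. The resulting deadlock resembles incomplete learning in dynamic pricing [5]. The fact that log loss controls coverage only logarithmically, used in our $T/\log T$ upper bound, appears in Chen et al. [3]. Our upper bounds also use the posterior sampling decomposition of Russo and Van Roy [16] and standard ridge regression estimates [1].

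The number $d(d+3)/2$ is familiar from Kuiper's bound for smooth tight immersions [7]. Our geometric lemma uses the idea of a topological order complex, which Vassiliev [17] applied to neighborly embeddings. It is close to the barycenter construction and dimension count of Labardini-Fragoso et al. [8] for convex bodies whose faces form a projective space. We need a local statement for merely continuous maps, and prove it directly.

## 3 Distillation with fixed features

Contexts $S_t$ are i.i.d. and independent of a parameter $\theta\in\mathbb R^p$ drawn from a known prior. There are $K\ge2$ actions. Rewards are
$$R_t=f_\theta(S_t,A_t)+\epsilon_t,\qquad f_\theta(s,a)=\langle\theta,\phi(s,a)\rangle,$$
with independent $N(0,1)$ noise. Let $A^\star(s)$ be the optimal action, with ties broken by lowest index, and define
$$\mathrm{BayesRegret}(T)=\sum_{t=1}^T\mathbb E\big[f_\theta(S_t,A^\star(S_t))-f_\theta(S_t,A_t)\big].$$
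An *instance* consists of a context distribution and a prior.

A student has the form $\pi^g(a\mid s)\propto e^{g(s,a)}$, where $g$ belongs to a linear space $\mathcal G$ of bounded scores. We include in $\mathcal G$ all bounded functions of $s$ alone, since adding them does not change the policy. Let $\mathbb B$ be the closed unit ball in $\mathbb R^d$, with $d\ge2$, and let $\Psi:\mathbb B\to\mathbb R^D$ be continuous. We consider two standard models. In both, $1\le\|\phi\|^2\le2$.

- **Shared weights.** A context is a menu $s=(x_1,\dots,x_K)\in\mathbb B^K$. Here $\phi(s,a)=(1,x_a)$ and $g(s,a)=\langle m,\Psi(x_a)\rangle$.
- **Per-action weights.** A context is a point $s\in\mathbb B$. Here $\phi(s,a)=e_a\otimes(1,s)$ and $g(s,a)=b_a+\langle m_a,\Psi(s)\rangle$.

The weights are unconstrained. One may think of $\Psi$ as a frozen network whose last layer is retrained. We write $\Psi_{\rm lin}(x)=x$, and $\Psi_{\rm quad}$ for the vector of all $D^\star$ monomials of degree one or two.

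The horizon is divided into batches of deterministic sizes $n_1,\dots,n_M$. For a policy $\pi$ and a function $h$, write $\pi(h)=\mathbb E_S\sum_a\pi(a\mid S)h(S,a)$. We identify sets with their indicators.

> **Algorithm 1** (the procedure of [11], with a training tolerance). For each batch $k$:
> 1. Let $\bar\pi_k(a\mid s)$ be the posterior probability that $A^\star(s)=a$.
> 2. Set $L_k(g)=\bar\pi_k(-\log\pi^g)$. Choose $g_k\in\mathcal G$ with $L_k(g_k)\le\inf_{\mathcal G}L_k+1/T$.
> 3. Play $\pi_k=\pi^{g_k}$ throughout the batch.

The choice in step 2 may depend on the past and on independent randomness. We call any such choice rule a *run*. The tolerance allows for sampling and optimization error, and $1/T$ is the accuracy at which the imitation term of [11] is $O(\sqrt T)$ for a well-specified student.

The tolerance does not restrict approximation error, which is generally present. For example, the teacher's choice between $x$ and $x+\eta v$ does not depend on $\eta>0$, whereas a fixed shared-weights student becomes indifferent as $\eta\to0$.

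**Theorem 1.** *Fix $d$, $K$ and a batch size in the shared-weights model. Let $\mathsf R_T(\Psi)$ be the supremum of the Bayes regret over runs and over instances with $\|\theta\|\le1$ almost surely. As $T\to\infty$:*

1. *If $D<d$, then $\mathsf R_T(\Psi)=\Theta(T)$ for every continuous $\Psi$.*
2. *If $D<D^\star$, then $\mathsf R_T(\Psi)=\Omega(T/\log T)$ for every continuous $\Psi$. Moreover, $\mathsf R_T(\Psi_{\rm lin})=\Theta(T/\log T)$.*
3. *$\mathsf R_T(\Psi_{\rm quad})=O(\sqrt T\log T)$.*

Theorem 1 follows from Theorems 2 and 3 below.

## 4 Matching moments controls regret

An exact minimizer of $L_k$ satisfies $\pi_k(h)=\bar\pi_k(h)$ for all $h\in\mathcal G$. For approximate minimizers, nonnegative moments remain comparable.

**Lemma 1.** *For every $h\in\mathcal G$ with $0\le h\le b$,*
$$\bar\pi_k(h)\le2\pi_k(h)+b/T,\qquad \pi_k(h)\le2\bar\pi_k(h)+2b/T.$$

We apply the second inequality to the posterior mean reward gap, which bounds the student's regret by the teacher's. We apply the first to the squared confidence width, which shows that the student collects the data the teacher needs. Define
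$$\gamma=p\log(1+2T),\qquad \Lambda=\sum_{k<M}\frac{n_{k+1}^2}{n_k}.$$

**Theorem 2.** *Let $T\ge2$. In either model, every run satisfies the following bounds.*

*(a) Let $\Psi=\Psi_{\rm quad}$. Suppose either that $\|\theta\|\le1$ and $\beta=1+\sqrt\gamma$, or that $\theta\sim N(0,I)$ and $\beta=2\sqrt{\log(2K)}$. Then*
$$\mathrm{BayesRegret}(T)\le3(n_1+2)\,\mathbb E\|\theta\|+10\beta\sqrt{\gamma\Lambda}.$$

*(b) Let $\Psi=\Psi_{\rm lin}$, $\|\theta\|\le1$ and $\beta=1+\sqrt\gamma$. Then*
$$\mathrm{BayesRegret}(T)\le3(n_1+2)+\frac{24T(1+\log K)}{\log T}+6\beta T^{1/4}\sqrt{\gamma\Lambda}.$$

Appendix A proves Lemma 1 and Theorem 2.

Batches of size $B$ have $\Lambda\le T$. For the Gaussian prior, part (a) then gives $O(B\sqrt p+\sqrt{pT\log K\log T})$. Up to logarithms and the cost of one batch, this is the usual guarantee for exact sequential Thompson sampling [12, 16]. It requires neither a well-specified student nor the initialization phase analyzed in [11]. The schedule $n_k=\lceil T^{1-2^{-k}}\rceil$, truncated at the horizon, has $O(\log\log T)$ batches and $\Lambda=O(T\log\log T)$.

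## 5 Smaller students stop learning

### 5.1 An indistinguishable hyperplane

Quadratic moments reveal whether a distribution lies on a hyperplane, because they determine the mean squared distance to it. No smaller continuous feature map can do this for all hyperplanes.

**Lemma 2.** *Let $D<D^\star$, and let $U\subset\mathbb B$ be an open ball. There are an affine hyperplane $H$ and finitely supported probability distributions $P$ on $U\cap H$ and $Q$ on $U\setminus H$ such that*
$$\mathbb E_P\Psi=\mathbb E_Q\Psi.$$

The proof, in Appendix B, counts dimensions. A complete flag of affine subspaces has $d(d+1)/2$ parameters, and a probability vector on its members has $d$ more. If the lemma failed, averaging $\Psi$ over weighted flags would embed an open subset of $\mathbb R^{D^\star}$ in $\mathbb R^D$.

### 5.2 Regret lower bounds

We turn Lemma 2 into a bandit in which rewards on $H$ are known. The teacher explores the support of $Q$. The student reproduces the resulting moments by making mistakes along chains of nearly tied actions inside $H$.

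**Theorem 3.** *In the shared-weights model, let $\Psi$ be continuous with $D<D^\star$. There is $c=c(\Psi,K)>0$ with the following property. For all integers $T\ge16$ and $0\le T_0\le T/2$, some instance with finitely many contexts satisfies*
$$\mathrm{BayesRegret}(T)\ge\frac{cT}{T_0+\log T}$$
*for every batch schedule and every run, even if $T_0$ prespecified periods are handed to an arbitrary exploration policy.*

*The prior can be taken to have at most two atoms, with $\|\theta\|\le1$, or to be Gaussian of rank at most one. If $D<d$, the bound improves to $cT$.*

Appendix C.1 gives the proof. In particular, a uniformly random first batch of fixed size does not change the rate.

The students in [11] read the whole context and have one output per action. The threshold persists in this form for analytic features, such as those of a frozen tanh network with a skip connection.

**Theorem 4.** *In the per-action model with $K=2$, suppose that $\Psi$ is real analytic near $\mathbb B$, includes the coordinates of $s$, and has $D<D^\star$. There is $C=C(\Psi)$ such that, for all sufficiently large $T$, some instance with $\|\theta\|\le1$ satisfies*
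$$\mathrm{BayesRegret}(T)\ge T/(\log T)^C$$
*for every batch schedule and every run.*

Appendix C.2 gives the proof. For $d=38$, the context dimension of the video application in [11], the threshold is $779$ features.

Finally, consider replacing log loss by another loss $\mathsf l(u,a)$ of the score vector $u\in\mathbb R^K$ and the teacher's action $a$. Assume that $\mathsf l$ is unchanged by adding a constant to all scores and is strictly convex along every other direction. Allow any output layer that is uniform when all scores are equal.

**Proposition 1.** *In the shared-weights model with $D<D^\star$, there is an instance with $\|\theta\|\le1$ on which exact minimization of any such loss gives Bayes regret at least $c(\Psi)\min(K,T)$.*

Appendix C.3 gives the proof. In the same setting, the bound of Theorem 2(a) does not depend on $K$. Thus none of these losses lowers the number of features needed for sublinear regret uniformly in $K$.

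## 6 Discussion

With fixed features, maximum likelihood distillation needs $d$ weights to preserve reward and $d(d+3)/2$ weights to preserve learning in the worst case. This cost belongs to distillation. For fixed $K$, inverse gap weighting explores using only a reward estimate [4].

The lower bounds are asymptotic for each fixed $\Psi$, and their constants depend on $\Psi$. The hard instances depend on $T$ and are finely balanced, so they do not contradict the empirical results of [11]. The bounds also do not cover students whose hidden layers are retrained, as they are in those experiments. We leave open whether such retraining, label smoothing, or order $\sqrt T$ periods of forced exploration restores $\tilde O(\sqrt T)$ regret below the threshold.

## A Proof of regret upper bounds

### A.1 Proof of Lemma 1

By scaling, assume $b=1$. The inequalities $e^{\lambda h}\le1+(e^\lambda-1)h$ and $\log(1+x)\le x$ give
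$$
\begin{aligned}
-\frac1T&\le L_k(g_k+\lambda h)-L_k(g_k)\\
&=-\lambda\bar\pi_k(h)+\mathbb E_S\log\sum_a\pi_k(a\mid S)e^{\lambda h(S,a)}\\
&\le-\lambda\bar\pi_k(h)+(e^\lambda-1)\pi_k(h).
\end{aligned}
$$
Taking $\lambda=1$ and $\lambda=-1$ proves the two claims. ⋄

### A.2 Proof of Theorem 2

Let $\mathcal F_k$ contain everything known at the start of batch $k$, including $g_k$. Let $S$ be a fresh context and write $A^\star=A^\star(S)$. Denote the expected one-period regrets of $\pi_k$ and $\bar\pi_k$ by $r_k$ and $\bar r_k$.

**From student to teacher.** Set $\mu_k=\mathbb E[f_\theta\mid\mathcal F_k]$ and $\Delta_k(s,a)=\max_{a'}\mu_k(s,a')-\mu_k(s,a)$. Then
$$r_k=\rho_k+\mathbb E\,\pi_k(\Delta_k),\qquad \bar r_k=\rho_k+\mathbb E\,\bar\pi_k(\Delta_k),$$
where $\rho_k=\mathbb E[\max_af_\theta(S,a)-\max_a\mu_k(S,a)]\ge0$. For both feature maps, $\Delta_k\in\mathcal G$ and $0\le\Delta_k\le3\,\mathbb E[\|\theta\|\mid\mathcal F_k]$. Lemma 1 gives
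$$r_k\le2\bar r_k+6\,\mathbb E\|\theta\|/T.$$
Since $r_1\le3\,\mathbb E\|\theta\|$,
$$\mathrm{BayesRegret}(T)\le3(n_1+2)\,\mathbb E\|\theta\|+2\sum_{k<M}n_{k+1}\bar r_{k+1}.\tag{1}$$

**Confidence widths.** Write $\phi_t=\phi(S_t,A_t)$, $W_t=I+\sum_{i<t}\phi_i\phi_i^\top$ and $u_t=\|\phi_t\|^2_{W_t^{-1}}\le2$. The matrix determinant lemma gives
$$\sum_{t\le T}\log(1+u_t)=\log\det W_{T+1}\le\gamma.$$
Let $V_k$ be the value of $W_t$ at the start of batch $k$. Define
$$w_k(s,a)=\|\phi(s,a)\|_{V_k^{-1}},\qquad v_k=\mathbb E\,\pi_k(w_{k+1}^2).$$
For $t$ in batch $k$, we have $W_t\preceq V_{k+1}$, and given the past, $(S_t,A_t)$ is a fresh draw under $\pi_k$. Hence $v_k\le\mathbb Eu_t$. Since $u\le2\log(1+u)$ on $[0,2]$,
$$\sum_{k<M}n_kv_k\le2\gamma.\tag{2}$$

Let $\hat\theta_k=V_k^{-1}\sum_iR_i\phi_i$, where the sum is over periods before batch $k$, and set
$$Z_k=\max_a\frac{|\langle\theta-\hat\theta_k,\phi(S,a)\rangle|}{w_k(S,a)}.$$
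We claim that $\mathbb EZ_k^2\le\beta^2$. For the Gaussian prior, the posterior is $N(\hat\theta_k,V_k^{-1})$. Thus $\mathbb Ee^{Z_k^2/4}\le\sqrt2K$, and Jensen's inequality proves the claim.

For the bounded prior, let $Y_t=\sum_{i<t}\epsilon_i\phi_i$. Expanding the square gives
$$\mathbb E\|Y_{t+1}\|^2_{W_{t+1}^{-1}}\le\mathbb E\|Y_t\|^2_{W_t^{-1}}+\mathbb E\frac{u_t}{1+u_t}.$$
Since $u/(1+u)\le\log(1+u)$, we have $\mathbb E\|Y_t\|^2_{W_t^{-1}}\le\gamma$. If $t$ is the first period of batch $k$, then
$$Z_k\le\|\hat\theta_k-\theta\|_{W_t}=\|Y_t-\theta\|_{W_t^{-1}}\le\|Y_t\|_{W_t^{-1}}+1,$$
which proves the claim.

**Posterior sampling.** Let $\bar A\sim\bar\pi_{k+1}(\cdot\mid S)$. Given $\mathcal F_{k+1}$, the pairs $(S,\bar A)$ and $(S,A^\star)$ have the same law. For any integrable $\mathcal F_{k+1}$-measurable estimate $\hat f$, therefore,
$$\bar r_{k+1}=\mathbb E(f_\theta-\hat f)(S,A^\star)-\mathbb E(f_\theta-\hat f)(S,\bar A).\tag{3}$$
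Given $\mathcal F_k$, the contexts and actions of batch $k$ are independent of $(\theta,S)$. So, for any nonnegative function $h$ determined by $\mathcal F_k$ and $V_{k+1}$,
$$\mathbb Eh(S,\bar A)=\mathbb Eh(S,A^\star)=\mathbb E\,\bar\pi_k(h).\tag{4}$$

**Part (a).** Take $\hat f=f_{\hat\theta_{k+1}}$. The function $w_{k+1}^2$ belongs to $\mathcal G$ and takes values in $[0,2]$. Lemma 1 holds simultaneously for all such functions. By (3), (4) and Cauchy–Schwarz,
$$\bar r_{k+1}\le2\beta\sqrt{\mathbb E\,\bar\pi_k(w_{k+1}^2)}\le2\beta\sqrt{2v_k+2/T}.$$
A second application of Cauchy–Schwarz, together with (2), yields
$$\sum_{k<M}n_{k+1}\bar r_{k+1}\le2\beta\sqrt{\Lambda(4\gamma+2)}\le5\beta\sqrt{\gamma\Lambda}.$$
Substituting into (1) proves (a).

**Part (b).** Let $E_k=\{(s,a):\pi_k(a\mid s)<T^{-1/2}\}$. Comparison with the zero score gives $L_k(g_k)\le1+\log K$. By Markov's inequality,
$$\bar\pi_k(E_k)\le2(1+\log K)/\log T.$$
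Outside $E_k$, we have $\bar\pi_k\le\sqrt T\,\pi_k$ pointwise.

Take $\hat f$ to be $f_{\hat\theta_{k+1}}$ clipped to $[-\sqrt2,\sqrt2]$, so that $|f_\theta-\hat f|\le\min(3,Z_{k+1}w_{k+1})$ at $S$. Split each term of (3) according to $E_k$. Cauchy–Schwarz and (4) give
$$\bar r_{k+1}\le\frac{12(1+\log K)}{\log T}+2\beta T^{1/4}\sqrt{v_k}.$$
By (2), $\sum_{k<M}n_{k+1}\sqrt{v_k}\le\sqrt{2\gamma\Lambda}$. Substituting into (1) proves (b). ⋄

## B Proof of Lemma 2

We use three standard facts. Here $\operatorname{ri}$ denotes relative interior.

- Convex sets with the same closure have the same relative interior [15, Corollary 6.3.1].
- A convex combination of points of a convex set $C$ lies in $\operatorname{ri}C$ if it gives positive weight to a point of $\operatorname{ri}C$ [15, Theorem 6.1].
- There is no continuous injection from a nonempty open subset of $\mathbb R^n$ into $\mathbb R^D$ when $D<n$ (Brouwer's invariance of domain).

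Suppose the lemma is false. Then, for every affine hyperplane $H$,
$$\operatorname{conv}\Psi(U\cap H)\cap\operatorname{conv}\Psi(U\setminus H)=\varnothing.\tag{5}$$
Call an affine subspace that meets $U$ a *flat*, and let $C(F)=\operatorname{conv}\Psi(F\cap U)$.

**Separating flats.** We first show that
$$\operatorname{ri}C(F)\cap C(F')\ne\varnothing\quad\Longrightarrow\quad F\subseteq F'.\tag{6}$$
If $F\not\subseteq F'$, choose a hyperplane $H$ that contains $F'$ but not $F$. The set $(F\cap U)\setminus H$ is dense in $F\cap U$. By continuity, the convex hull of its image has the same closure as $C(F)$, and hence the same relative interior. Thus
$$\operatorname{ri}C(F)\subseteq\operatorname{conv}\Psi(U\setminus H),\qquad C(F')\subseteq\operatorname{conv}\Psi(U\cap H).$$
These sets are disjoint by (5), which proves (6).

Let $b(F)$ be the mean of $\Psi$ under the uniform distribution on $F\cap U$. Then $b(F)\in\operatorname{ri}C(F)$. Otherwise, some affine function would be nonnegative on $C(F)$, positive somewhere on it, and zero at $b(F)$. Its composition with $\Psi$ would be a continuous, nonnegative, nonzero function on $F\cap U$ with mean zero, which is impossible.

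**Weighted flags.** Choose $v_0\in U$ and $v_j\in e_j+\operatorname{span}(e_{j+1},\dots,e_d)$ for $1\le j\le d$. Put
$$F_k=v_0+\operatorname{span}(v_1,\dots,v_k),\qquad 0\le k\le d.$$
These choices have $d(d+1)/2$ free coordinates. The flag determines them: $F_0=\{v_0\}$, and $v_k$ is the unique vector parallel to $F_k$ whose first $k$ coordinates are $(0,\dots,0,1)$.

Also choose positive weights $\lambda_0,\dots,\lambda_d$ summing to one. The pairs $(v,\lambda)$ form an open subset of $\mathbb R^{D^\star}$. Define
$$\Gamma(v,\lambda)=\sum_{k=0}^d\lambda_kb(F_k)\in\mathbb R^D.$$
This map is continuous, because $F_k\cap U$ is a $k$-dimensional ball whose center, radius and Gram–Schmidt frame depend continuously on $v$.

**Injectivity.** Suppose that distinct pairs $(v,\lambda)$ and $(v',\lambda')$ have the same image. Let $k$ be the largest index with $(F_k,\lambda_k)\ne(F'_k,\lambda'_k)$. Cancelling the higher terms gives
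$$\sum_{j\le k}\lambda_jb(F_j)=\sum_{j\le k}\lambda'_jb(F'_j),$$
with equal total weight on the two sides.

If $F_k\ne F'_k$, divide by that weight. The left side lies in $\operatorname{ri}C(F_k)$ and the right side lies in $C(F'_k)$. By (6), $F_k\subseteq F'_k$, which is impossible for distinct flats of equal dimension.

If $F_k=F'_k$, we may assume $\lambda_k>\lambda'_k$. Equality of the total weights forces $k\ge1$. Subtract $\lambda'_kb(F_k)$ from both sides and normalize. The left side lies in $\operatorname{ri}C(F_k)$ and the right side lies in $C(F'_{k-1})$. By (6), $F_k\subseteq F'_{k-1}$, which is again impossible.

Thus $\Gamma$ is a continuous injection, contradicting $D<D^\star$. ⋄

## C Proof of regret lower bounds

We will exhibit a student that matches the teacher's moments while rarely exploring. The following lemma extends this behavior to all approximate minimizers.

**Lemma 3.** *Suppose that $g^\star\in\mathcal G$ satisfies $\pi^{g^\star}(h)=\bar\pi_1(h)$ for all $h\in\mathcal G$. Then $g^\star$ minimizes $L_1$. For every $g\in\mathcal G$ and every set $E$ of context–action pairs,*
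$$\pi^g(E)\le2\big(\pi^{g^\star}(E)+L_1(g)-L_1(g^\star)\big).$$

*Proof.* The function $h=\log(\pi^{g^\star}/\pi^g)$ belongs to $\mathcal G$. Hence
$$L_1(g)-L_1(g^\star)=\bar\pi_1(h)=\pi^{g^\star}(h),$$
which is the KL divergence between the two students' context–action laws. It is therefore nonnegative. The Donsker–Varadhan inequality with test function $-\mathbf 1_E$ bounds it below by
$$-\pi^{g^\star}(E)-\log\big(1-(1-e^{-1})\pi^g(E)\big)\ge-\pi^{g^\star}(E)+\tfrac12\pi^g(E).\qquad\diamond$$

When applying Lemma 2 below, we take $U$ centered at the origin with radius at most $1/2$. We write
$$P=\sum_jP_j\delta_{x_j},\qquad Q=\sum_iQ_i\delta_{y_i}.$$
Let $\ell$ be the signed distance to $H$, and set $\alpha=\frac14\min_i|\ell(y_i)|\in(0,1/4)$. Since $d\ge2$ and $H$ meets $U$, we can fix a unit vector $z\in H$. We write $[x,x']$ for the menu $(x,x',\dots,x')$.

### C.1 Proof of Theorem 3

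Suppose first that $\Psi(x)=\Psi(x')$ for some $x\ne x'$. Use the single menu $[x,x']$ and a known $\theta$ that prefers $x$. Every student is uniform, so the regret is at least a constant times $T-T_0\ge T/2$. By invariance of domain, this case includes $D<d$. From now on, assume that $\Psi$ is injective.

**A score that prefers the hyperplane.** Let $\delta=\min_{\|x\|=1}\|\Psi(x)-\Psi(0)\|>0$. Choose $U$ so small that $\|\Psi(x)-\Psi(0)\|<\delta$ on $U$, and apply Lemma 2. With $m=\Psi(z)-\Psi(0)$, every $x\in U$ satisfies
$$\langle m,\Psi(x)-\Psi(z)\rangle<\|m\|\delta-\|m\|^2\le0.$$
A positive multiple of the left side is therefore a score $g$ with $g(z)=0$ and $g\le-1$ on the supports of $P$ and $Q$. None of these objects depends on $T$ or $T_0$.

Set $n=\lceil\log T\rceil+32T_0$ and $g^\star=ng$. On $[x,x']$, this student chooses $x$ with probability $\sigma(ng(x)-ng(x'))$, where $\sigma(u)=e^u/(e^u+K-1)$.

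**The prior.** Let $\xi$ be either a fair sign or a standard normal variable. Give action $x$ the mean reward
$$f(x)=\tfrac13\big(\alpha\langle z,x\rangle+\xi\ell(x)\big).$$
When $\xi$ is a sign, the coefficient vector has norm below one.

**Test menus.** These are the menus $[y_i,z]$. We have
$$3(f(y_i)-f(z))=\xi\ell(y_i)-\alpha(1-\langle z,y_i\rangle),$$
and the subtracted term lies in $(0,|\ell(y_i)|/2)$. Under either prior, the teacher therefore chooses $y_i$ with a probability $\bar q_i\in[1/4,1/2]$. The student chooses it with probability $q_i\le e^{-n}\le1/T$. In particular, $\bar q_i-q_i\in[1/8,1/2]$.

The events $\{\xi\ge1\}$ and $\{\xi\le-1\}$ each have probability at least $1/7$. On one of them $y_i$ beats $z$ by at least $2\alpha/3$, and on the other it loses by at least that much. Any choice independent of $\xi$ thus has expected regret at least $2\alpha/21$ on a test menu.

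**Chain menus.** Put $a_j=-g(x_j)$. By repeated use of the intermediate value theorem, choose points $x_j=x_{j,0},\dots,x_{j,n}=z$ in order along the segment from $x_j$ to $z$, with
$$g(x_{j,l})=-a_j(1-l/n).$$
These points lie in $H$, and $f$ increases strictly along the segment because $\langle z,z-x_j\rangle>0$. On $[x_{j,l},x_{j,l-1}]$, the teacher always chooses the first action. The student chooses it with probability $\sigma(a_j)$.

**Matching moments.** Assign context probabilities
$$\frac{\kappa Q_i}{\bar q_i-q_i}\ \text{ to }[y_i,z],\qquad \frac{\kappa P_j}{1-\sigma(a_j)}\ \text{ to }[x_{j,l},x_{j,l-1}]\quad(1\le l\le n),$$
where $\kappa$ normalizes the total. Then $n\le1/\kappa\le Cn$ for a constant $C=C(\Psi,K)$. The total probability $\omega$ of the test menus lies in $[2\kappa,8\kappa]$.

The teacher's mean of $\Psi$ minus the student's is
$$\kappa\sum_iQ_i\big(\Psi(y_i)-\Psi(z)\big)+\kappa\sum_jP_j\sum_{l=1}^n\big(\Psi(x_{j,l})-\Psi(x_{j,l-1})\big).$$
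The inner sums telescope, leaving $\kappa(\mathbb E_Q\Psi-\mathbb E_P\Psi)=0$. By Lemma 3, every $1/T$-minimizer of $L_1$ plays outside $H$ with probability at most $4/T$ per period.

**Regret.** Let $G_t$ be the event that all actions played before period $t$ lie in $H$. On $G_t$, the likelihood does not depend on $\xi$. The posterior therefore equals the prior, and the current student is a $1/T$-minimizer of $L_1$.

The probability that a test menu appears in any of the $T_0$ special periods is at most $8T_0/n\le1/4$. In any other period, the probability of leaving $H$ for the first time is at most $4/T$. Hence $\mathbb P(G_t)\ge1/2$ for $t\le T/16$. It follows that
$$\mathrm{BayesRegret}(T)\ge\left\lfloor\frac T{16}\right\rfloor\cdot\frac12\cdot\omega\cdot\frac{2\alpha}{21}\ge\frac{cT}{T_0+\log T}.\qquad\diamond$$

### C.2 Proof of Theorem 4

Apply Lemma 2 with $U$ of radius $1/2$. Set $\tilde\Psi=(1,\Psi)$, $n=\lceil\log T\rceil$ and $g(s)=2\langle z,s-z\rangle$, so that $g\le-1$ on $U$. Our reference student gives score $ng(s)$ to action 1 and score zero to action 2. It belongs to the class because $g$ is affine. Let $\sigma$ be the logistic function.

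**Extrapolating from near ties.** Fix an atom $x$ of $P$. The coordinates of $t\mapsto\tilde\Psi(z+t(x-z))$ span a finite-dimensional space of analytic functions on $[0,1]$. Each nonzero member vanishes to finite order at zero. Gaussian elimination therefore gives a basis
$$\psi_i(t)=t^{k_i}(1+O(t)),\qquad k_1<\dots<k_r.$$
For distinct positive constants $c_1,\dots,c_r$, the matrix $(n^{k_i}\psi_i(c_l/n))_{i,l}$ converges to $(c_l^{k_i})_{i,l}$. The limit is invertible, since by Descartes' rule a nonzero polynomial with at most $r$ terms has fewer than $r$ positive roots. For large $n$, there are thus coefficients $\nu_l=O(n^{k_r})$ with $\psi_i(1)=\sum_l\nu_l\psi_i(c_l/n)$ for all $i$.

At the point $z+(c_l/n)(x-z)$, the reference score is $c_lg(x)$. Choose the constants so that these scores are distinct across all atoms and indices. Averaging over $P$ and reindexing, we obtain points $s_1,\dots,s_J\in H\cap\mathbb B$ and real coefficients satisfying
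$$\mathbb E_P\tilde\Psi=\sum_l\nu_l\tilde\Psi(s_l),\qquad\sum_l|\nu_l|\le n^{C_0}.\tag{7}$$
Here $J$, $C_0$ and the distinct scores $u_l=ng(s_l)$ do not depend on $T$.

**The instance.** Fix $\delta>0$ so that the intervals $[\sigma(u_l)-\delta,\sigma(u_l)+\delta]$ are disjoint and contained in $(0,1)$. There is a random variable $\tau$, supported on a fixed finite set interlacing the $u_l$, such that
$$\mathbb P(\tau<u_l)=\sigma(u_l)-\delta\operatorname{sgn}\nu_l.$$
Let $\xi$ be an independent fair sign. Action 2 has mean reward zero, and action 1 has mean reward
$$\tfrac12\xi\ell(s)+\eta\,(ng(s)-\tau).$$
Take $\eta>0$ small enough that $\|\theta\|\le1$ and the second term has absolute value at most $\alpha$ on $\mathbb B$.

At $s_l$, the prior teacher chooses action 1 with probability $\mathbb P(\tau<u_l)$. At $y_i$, it does so with probability $1/2$, while the reference student does so with probability $q_i\le1/T$. These probabilities do not change if we decrease $\eta$.

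Give $s_l$ probability $\kappa|\nu_l|/\delta$ and $y_i$ probability $\kappa Q_i/(1/2-q_i)$, with $\kappa$ normalizing the total. By (7), $\kappa\ge cn^{-C_0}$ for a constant $c>0$. The difference between the teacher's and student's moments for action 1 is
$$\kappa\Big(\mathbb E_Q\tilde\Psi-\sum_l\nu_l\tilde\Psi(s_l)\Big)=0.$$
The difference for action 2 is its negative, so Lemma 3 applies.

**Stability of the posterior.** Let $G_t$ be the event that action 1 has not been played outside $H$ before period $t$ and that $\sum_{i<t}|R_i|\le8T$. On $G_t$, the likelihood is proportional to $\exp\sum_{i<t}(R_if_i-f_i^2/2)$. Here each mean reward $f_i$ is $O(\eta)$ and does not involve $\xi$. Thus $\xi$ remains a fair sign.

For sufficiently small $\eta$, depending on $T$, the posterior density relative to the prior lies in $[1-\zeta,1+\zeta]$ on every $G_t$, where $\zeta=1/(4T)$. The loss of the current batch then satisfies $(1-\zeta)L_1\le L_k\le(1+\zeta)L_1$. Since $\min L_1\le\log2$,
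$$L_1(g_k)\le\frac{(1+\zeta)\min L_1+1/T}{1-\zeta}\le\min L_1+\frac2T.$$
By Lemma 3, on $G_t$ the student plays action 1 outside $H$ with probability at most $6/T$.

Since $\mathbb E|R_i|\le2$, Markov's inequality gives $\mathbb P(\sum_{i\le T}|R_i|>8T)\le1/4$. Hence $\mathbb P(G_t)\ge1/2$ for $t\le T/24$. On $G_t$, a context outside $H$ arrives with probability at least $2\kappa$, and the chosen action then loses at least $\alpha$ with probability $1/2$. The regret is therefore at least $\lfloor T/24\rfloor\kappa\alpha/2$, which exceeds $T/(\log T)^{C_0+1}$ for large $T$. ⋄

### C.3 Proof of Proposition 1

Apply Lemma 2. Use the menus $[Y,X]$ with independent $Y\sim Q$ and $X\sim P$, and mean rewards $\xi\ell(x)/2$ for a fair sign $\xi$. On every menu, the prior teacher chooses actions 1 and 2 with equal probability.

By shift invariance, the imitation objective is $\mathbb E\,\chi(\langle m,\Psi(Y)-\Psi(X)\rangle)$, where
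$$\chi(u)=\tfrac12\mathsf l(ue_1,1)+\tfrac12\mathsf l(ue_1,2)$$
is strictly convex. The argument of $\chi$ has mean zero for every $m$. By Jensen's inequality, $m=0$ is a minimizer, and every minimizer makes that argument zero almost surely.

Every fitted student is therefore uniform until an action outside $H$ is played, which happens with probability $1/K$ per period. For $t\le\min(T,K/2+1)$, the posterior still equals the prior with probability at least $1/2$. On that event, the expected regret in period $t$ is at least $\alpha$. Summing over these periods proves the claim. ⋄
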